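# A WHITEHEAD-TYPE PROBLEM FOR THE CONTINUITY OF CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

In order to derive König's minimax theorem from Ky Fan's, L. L. Stachó [1] proved that a finite-valued supremum of affine functions on a simplex of arbitrary dimension is continuous for the finest locally convex topology $\tau$. His argument shows that every convex function on a simplex is upper semicontinuous. Which other convex sets have this property?

In finite dimensions the answer is local polyhedrality, by the theorem of Gale, Klee and Rockafellar [2] and its converse due to Ernst [3]. Ernst [4] also characterized the points at which all lower semicontinuous convex functions on a closed convex set spanning a Banach space are norm continuous. These results do not cover the topology $\tau$ in infinite dimensions.

In this note we show that the question behaves like Whitehead's problem on abelian groups. Call a cone *transfinitely polyhedral* if it can be built up one dimension at a time, along a well-ordering, with finitely many new generators at each step. We prove that all convex functions on a convex set $S$ are upper semicontinuous at $x\in S$ whenever $\mathbf R_+(S-x)$ is transfinitely polyhedral (1.5). In countable dimension the converse holds (2.5). Our main result (3.3) is that, under the axiom of constructibility, the converse holds in every dimension, provided that each point of $S$ lies in a face of dimension at most $\aleph_1$. This converse cannot be proved in ZFC, even with GCH (4.4). In fact, Stachó's theorem holds for one explicit hyperplane section of a simplex if and only if the bounding number $\mathfrak b$ exceeds $\aleph_1$ (4.2).

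The plan of Section 3 is taken from Shelah's work on Whitehead's problem [5], [6]. The main new difficulty is that our property, unlike Whitehead's, is not hereditary: it can be lost on passing to a hyperplane section.

We do not know whether the assumption on faces can be omitted from 3.3.

## 1. Convex functions and filtrations of cones

Let $V$ be a real vector space, so that $\tau$ is generated by all seminorms on $V$. Convex functions are real-valued, cones are convex and contain $0$, and "countable" includes "finite". A cone is *polyhedral* if it is generated by a finite set. Such a cone is closed in its span, and its intersection with any subspace is polyhedral.

For a cone $C\subset V$ and a subspace $X$ we write $C_X:=C\cap X$. We say that $C$ has *polyhedral sections* if $C_F$ is polyhedral for every finite dimensional $F$. A *gauge* on $C$ is a sublinear function $C\to[0,\infty)$. The cone has the *domination property* if for every gauge $p$ on $C$ there is a seminorm $r$ on $V$ with $p\le r$ on $C$.

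**1.1. LEMMA.** *Let $S\subset V$ be convex, $x\in S$ and $C:=\mathbf R_+(S-x)$. The following are equivalent:*

(i) *every convex function on $S$ is $\tau$-upper semicontinuous at $x$;*

(ii) *$C$ has the domination property;*

(iii) *every convex $K$ with $x\in K\subset S$ and $\mathbf R_+(K-x)=C$ is a relative $\tau$-neighbourhood of $x$ in $S$.*

Condition (iii) is what is proved for simplices in [1, Lemma 1.1].

PROOF. We may take $x=0$.

(i)⇒(ii). Let $p$ be a gauge on $C$ and let $m$ be the Minkowski functional of $S$ on $C$. There is a seminorm $r$ with $p+m<1/2$ on $S\cap\{r\le1\}$. The same inequality holds on $C\cap\{r\le 1\}$. Otherwise that set would contain a point with $p+m=1/2$, and such a point lies in $S$. By homogeneity $p\le r$ on $C$.

(ii)⇒(iii). If $r$ dominates the Minkowski functional of $K$, then $C\cap\{r<1\}\subset K$.

(iii)⇒(i). Apply (iii) to $K=\{f<f(0)+\varepsilon\}$. ∎

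**1.2. DEFINITION.** Fix a cone $C\subset V$ and subspaces $X\subset Y$. A *filtration* of $Y$ over $X$ consists of a well-ordered basis $(e_i)_{i<\gamma}$ of $Y$ modulo $X$ and finite sets $G_i$ such that
$$C_{X_{i+1}}=C_{X_i}+\operatorname{cone}G_i,\qquad\text{where } X_i:=X+\operatorname{span}\{e_j:j<i\}.$$
We write $X\sqsubseteq Y$ if a filtration exists. The cone $C$ is *transfinitely polyhedral* if $0\sqsubseteq V$.

We call $X$ *tame* in $Y$ if for every finite dimensional $F\subset Y$ there is a polyhedral cone $P$ with $C_{X+F}=C_X+P$.

Filtrations can be concatenated, also along continuous well-ordered chains. If $X$ is tame in $Y$ and $Y/X$ has countable dimension, then any basis of order type at most $\omega$ gives $X\sqsubseteq Y$. In particular, in countable dimension a cone with polyhedral sections is transfinitely polyhedral.

Given a filtration and $A\subset\gamma$, put $X[A]:=X+\operatorname{span}\{e_i:i\in A\}$. Borrowing a device of Hill [7], we call $A$ *closed* if $G_i\subset X[A]$ for all $i\in A$. Unions of closed sets are closed.

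**1.3. LEMMA.** *Every finite subset of $\gamma$ lies in a finite closed set. If $A$ is closed, then*

(i) $C_{X[A]}=C_X+\operatorname{cone}\bigcup_{i\in A}G_i$;

(ii) *$X[A]\sqsubseteq X[B]$ for every closed $B\supset A$;*

(iii) *$X[A]$ is tame in $Y$. In particular, $X$ is tame in $Y$.*

PROOF. The set $G_i$ involves only $e_i$ and finitely many earlier basis vectors. By induction, each $i$ therefore lies in a finite closed set.

(i) Let $i\in A$ be the largest index occurring in $x\in C_{X[A]}\setminus X$. Write $x=y+z$ with $y\in C_{X_i}$ and $z\in\operatorname{cone}G_i$. Then $y\in X[A]$, and induction on $i$ applies.

(ii) The sets $A\cup\{j\in B:j<i\}$ are closed. By (i), the pairs $(e_i,G_i)$ with $i\in B\setminus A$ form the required filtration.

(iii) A finite dimensional $F\subset Y$ lies in $X[B]$ for a finite closed $B$. With $P:=\operatorname{cone}\bigcup_{i\in B}G_i$, part (i) gives $C_{X[A\cup B]}=C_{X[A]}+P$. Hence $C_{X[A]+F}=C_{X[A]}+\big(P\cap(X[A]+F)\big)$. ∎

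The next lemma removes the well-ordering from the definition.

**1.4. LEMMA.** *Let $(e_i)_{i\in I}$ be any basis of $V$. Then $C$ is transfinitely polyhedral if and only if there are finite sets $H_i\subset C$ with*
$$x\in\operatorname{cone}\bigcup_{i\in\operatorname{supp}x}H_i\qquad(x\in C).$$

PROOF. The condition does not depend on the basis: to a vector $f$ of another basis assign $\bigcup_{i\in\operatorname{supp}f}H_i$. For the basis of a filtration, take a finite closed $A_i\ni i$, put $H_i:=\bigcup_{j\in A_i}G_j$ and use 1.3(i).

Conversely, call $A\subset I$ saturated if $\operatorname{supp}g\subset A$ whenever $g\in H_i$, $i\in A$. Each index lies in a countable saturated set. So $I$ is the union of a continuous chain of saturated sets, starting with $\emptyset$, with countable successive differences. Well-order $I$ by listing each difference in type at most $\omega$, and let $V_i:=\operatorname{span}\{e_j:j<i\}$. Every set $\{j:j\le i\}$ is the union of a saturated set of predecessors of $i$ and a finite set $B$. Therefore
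$$C_{V_{i+1}}=C_{V_i}+\Big(V_{i+1}\cap\operatorname{cone}\bigcup_{j\in B}H_j\Big),$$
and the last summand is polyhedral. ∎

**1.5. THEOREM.** *Every transfinitely polyhedral cone has the domination property.*

PROOF. Fix a filtration $(e_i,G_i)$ of $V$ over $0$, with subspaces $V_i$, and a gauge $p$. We choose numbers $h(i)\ge0$ recursively so that $p(x)\le\sum_jh(j)|x_j|$ on each $C_{V_i}$. Limit stages require nothing. Suppose the inequality holds on $C_{V_i}$ and put $\rho(x):=\sum_{j<i}h(j)|x_j|$.

Write $x\in C_{V_{i+1}}$ as $y+\sum t_gg$ with $y\in C_{V_i}$, $g\in G_i$ and $t_g>0$. Terms with $g_i=0$ can be moved into $y$. If two terms have $i$-th coordinates of opposite signs, we can eliminate one of them by moving a suitable positive combination of the two into $y$. So we may assume that all the $g_i$ are nonzero and of one sign, whence $\sum t_g|g_i|=|x_i|$. Then
$$p(x)\le\rho(y)+\sum t_gp(g)\le\rho(x)+\sum t_g\big(\rho(g)+p(g)\big).$$
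It suffices to take $h(i)\ge(\rho(g)+p(g))/|g_i|$ for all $g\in G_i$ with $g_i\ne0$. ∎

For a simplex $S$, the cone $\mathbf R_+(S-x)$ is the direct sum of a finite dimensional subspace and a family of rays. Thus 1.5 contains Stachó's result.

## 2. Cones with faces of dimension at most $\aleph_1$

**2.1. LEMMA.** *Let $C$ be a countably generated cone and let $U,W$ be subspaces such that $W\cap U$ is tame in $W$. Every gauge $p$ on $C_U$ which vanishes on $C_{W\cap U}$ extends to a gauge on $C$ which vanishes on $C_W$.*

PROOF. Let $g_1,g_2,\dots$ generate $C$. We choose $w_1,w_2,\ldots\ge0$ so that for each $k$
$$p(z)\le\sum_{j\le k}t_jw_j\quad\text{whenever}\quad z=c+\sum_{j\le k}t_jg_j\in U,\ \ c\in C_W,\ \ t_j\ge0.\tag{$*$}$$
For $k=0$ this is the assumption on $p$.

At stage $k$, the vector $c$ lies in $W\cap(U+\operatorname{span}\{g_1,\dots,g_k\})$, which contains $W\cap U$ with finite codimension. Hence $c\in C_{W\cap U}+P$ for a fixed polyhedral cone $P\subset C_W$. Adding an element of $C_{W\cap U}$ does not increase $p$, so it is enough to consider $c\in P$.

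The pairs $(c,t)\in P\times\mathbf R_+^k$ with $c+\sum t_jg_j\in U$ form a polyhedral cone. By sublinearity, $(*)$ need only be checked on its finitely many generators. Those with $t_k=0$ are covered by the previous stage, and the others by taking $w_k$ large.

Now define
$$\bar p(x):=\inf\Big\{p(y)+\sum t_jw_j:\ x=y+c+\sum t_jg_j,\ y\in C_U,\ c\in C_W,\ t_j\ge0\Big\},$$
all sums being finite. This is a gauge on $C$ which vanishes on $C_W$. By $(*)$ it equals $p$ on $C_U$. ∎

Let $q$ be a seminorm on a subspace $W$. We say that a gauge $p$ on $C$ *escapes* $q$ if $p$ vanishes on $C_W$ and is not dominated on $C$ by any seminorm $r$ satisfying $r\le q$ on $W$.

**2.2. LEMMA.** *Let $V$ have countable dimension and let $C$ have polyhedral sections. If $W$ is not tame in $V$, then every seminorm $q$ on $W$ is escaped by some gauge on $C$.*

PROOF. Let $F$ witness that $W$ is not tame; we may assume $F\cap W=0$. Write $V=\bigcup V_n$ with finite dimensional $F\subset V_0\subset V_1\subset\cdots$, and put $D_n:=C_W+C_{V_n}$. There is $a_n\in C_{W+F}\setminus D_n$, since otherwise $C_{W+F}=C_W+C_{V_n\cap(W+F)}$.

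Fix $n$ and take $l\ge n$ with $a_n\in V_l$. For $m\ge l$ the cone $D_n\cap V_m=C_{W\cap V_m}+C_{V_n}$ is closed. So we can successively choose compact convex symmetric neighbourhoods $B_m$ of $0$ in $V_m$ such that $a_n+B_l+\dots+B_m$ misses $D_n$. Let $s$ be the Minkowski functional of $\bigcup_m(B_l+\dots+B_m)$. Then $p_n(x):=\inf_{d\in D_n}s(x-d)$ is sublinear, vanishes on $D_n$, and $p_n(a_n)\ge1$.

Put $q'(w+f):=q(w)+\|f\|$ on $W\oplus F$, with any norm on $F$. Choose $M_n>nq'(a_n)$. The cones $D_n$ increase to $C$, so $p:=\sum M_np_n$ is a gauge on $C$. It vanishes on $C_W$, and $p(a_n)>nq'(a_n)$. A seminorm which is at most $q$ on $W$ is at most a constant multiple of $q'$ on $W+F$, so it cannot dominate $p$. ∎

A subcone $\Phi\subset C$ is a *face* if $y,z\in C$ and $y+z\in\Phi$ imply $y,z\in\Phi$. In this case $C\cap\operatorname{span}\Phi=\Phi$. The smallest face containing $v\in C$ is
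$$\Phi(v):=\{u\in C: v-\varepsilon u\in C\text{ for some }\varepsilon>0\}.$$
We say that a cone or a convex set has *small faces* if each of its points lies in a face of dimension at most $\aleph_1$. A subspace $U$ is *facial* if $C_U$ is a face of $C$. The union of a chain of facial subspaces is facial.

**2.3. LEMMA.** (i) *A gauge on a face of $C$, extended by zero, is a gauge on $C$.*

(ii) *If $U$ is facial and $0\sqsubseteq X$, then $0\sqsubseteq X\cap U$.*

(iii) *If $C$ has small faces, then every subspace of dimension $\mu$ lies in a facial subspace of dimension at most $\mu+\aleph_1$.*

(iv) *If a convex set $S$ has small faces, so does $\mathbf R_+(S-x)$ for each $x\in S$.*

PROOF. (i) follows from the definition of a face.

(ii) Apply 1.4 to a basis of $X$ extending a basis of $X\cap U$, and replace $H_i$ by $H_i\cap U$.

(iii) Given $X$, choose a basis of $\operatorname{span}C_X$ inside $C_X$. The faces $\Phi(b)$, where $b$ runs over the finite sums of these basis vectors, form a directed family. Their union is a face of dimension at most $\mu+\aleph_1$ containing $C_X$. Add its span to $X$, repeat $\omega$ times, and take the union.

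(iv) Let $x=0$ and $2v\in S$. A face $T$ of $S$ containing $v$ contains the segment $[0,2v]$. Suppose $u$ and $v-\varepsilon u$ lie in $\mathbf R_+S$. For small $\delta>0$ the points $\delta\varepsilon u$ and $\delta(v-\varepsilon u)$ lie in $S$, and their midpoint lies in $T$. Hence $\Phi(v)\subset\operatorname{span}T$. ∎

**2.4. THEOREM.** *A cone with small faces and the domination property has polyhedral sections.*

PROOF. Let $F$ be a finite dimensional subspace, equipped with a norm. By 2.3(i) and (iii) we may assume $\dim V\le\aleph_1$. Then $V$ is reached from $F$ by a continuous chain of one dimensional extensions of spaces of countable dimension. Supposing that $C_F$ is not polyhedral, we construct a gauge on $C$ which is unbounded on a bounded subset of $C_F$. No seminorm dominates such a gauge.

*Case 1: some $z\notin C$ lies in the closure of $C_F$.* Let $D$ be a maximal cone containing $C$ and missing $z$. Then $D\cup(-D)=V$. Indeed, if $\pm v\notin D$, then $z=d_1+sv=d_2-tv$ with $d_1,d_2\in D$ and $s,t>0$, which gives $z\in D$.

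Consequently the section of $D$ by a finite dimensional subspace is either that subspace, or the union of an open half-space and the section by its boundary hyperplane. By induction on the dimension these sections are countably generated. Hence so are the sections by subspaces of countable dimension.

Write $D_F$ as an increasing union of polyhedral cones $P_n$. Since $P_n$ is closed and misses $z$, there is $x_n\in C_F\setminus P_n$ with $\|x_n-z\|\le1$. For suitable $M_n>0$, the gauge $p:=\sum M_n\operatorname{dist}(\cdot,P_n)$ on $D_F$ satisfies $p(x_n)\ge n$. Applying 2.1 with $W=0$ along the chain, we extend $p$ to $D$. Then we restrict it to $C$.

*Case 2: $C_F$ is closed.* Then $C_F$ is the direct sum of a subspace and a closed pointed cone. The latter is generated by its extreme rays, so it has infinitely many of them. Take unit vectors $x_n$ on distinct ones and put $L_n:=\operatorname{span}\Phi(x_n)$, the faces being taken in $C$. For $m\ne n$ we have $x_m\notin\Phi(x_n)$, and hence $x_m\notin L_n$.

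Let $R\subset F$ be a subspace of maximal dimension contained in infinitely many $L_n$, and keep only those indices $n$. Now $x_n\notin R$, and every vector of $F\setminus R$ lies in only finitely many $L_n$. Choose linear functionals $\theta_n$ on $F$ which vanish on $R$ and satisfy $\theta_n(x_n)=n$. Every $y$ in their domain satisfies
$$\{n: y\in L_n,\ \theta_n(y)\ne0\}\ \text{ is finite.}\tag{$**$}$$

We extend the $\theta_n$ along the chain, preserving $(**)$. Suppose they are defined on $X=\bigcup_{m<\omega}X_m$, with each $X_m$ finite dimensional, and let $y\notin X$. For $u\in X$ put $Z(u):=\{n:y-u\in L_n\}$. Pick a point from each nonempty set
$$X_m\cap\bigcap_{n\in N}(y+L_n)\qquad(m<\omega,\ N\text{ finite}),$$
and list these points as $u_0,u_1,\dots$. In finite dimensions, any intersection of affine subspaces equals a finite subintersection. So for each $u\in X$ there is $k$ with $Z(u)\subset Z(u_k)$.

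Set $\theta_n(y):=\theta_n(u_j)$, where $j$ is least with $n\in Z(u_j)$, and $\theta_n(y):=0$ if there is no such $j$. If $n\in Z(u)\subset Z(u_k)$, then
$$j\le k,\qquad u_j-u\in L_n,\qquad\theta_n(y-u)=\theta_n(u_j-u).$$
Thus $(**)$ for $y-u$ follows from $(**)$ for $u_0-u,\dots,u_k-u$, and $(**)$ holds on $X+\mathbf Ry$. At limit stages we take unions.

Finally, for $y\in C$ put
$$p(y):=\sup\big(\{0\}\cup\{\theta_n(y):y\in\Phi(x_n)\}\big).$$
This function is finite by $(**)$, it is sublinear because each $\Phi(x_n)$ is a face, and $p(x_n)\ge n$. ∎

**2.5. COROLLARY.** *Let $S$ be a convex set in a space of countable dimension, $x\in S$ and $C:=\mathbf R_+(S-x)$. The following are equivalent: all convex functions on $S$ are $\tau$-upper semicontinuous at $x$; $C$ has polyhedral sections; $C$ is transfinitely polyhedral.*

PROOF. Combine 1.1, 2.4, the remark after 1.2, and 1.5. ∎

## 3. The converse via Jensen's diamond

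Jensen [8] proved that the axiom of constructibility implies the following statement.

$(\diamondsuit)$ *If $\kappa$ is regular and uncountable and $E\subset\kappa$ is stationary, then there are functions $h_\alpha:\alpha\to\omega$ $(\alpha\in E)$ such that every $h:\kappa\to\omega$ satisfies $h|\alpha=h_\alpha$ for some $\alpha\in E$.*

Singular dimensions need no extra axiom. The next lemma is a form of Shelah's singular compactness theorem [6]. Its proof adapts that of Hodges [9].

**3.1. LEMMA.** *Let $\lambda=\dim V$ be singular and let $W$ be a subspace. Let $\mathcal U$ be a family of subspaces of dimension less than $\lambda$ such that*

(i) *for uncountable $\mu<\lambda$, every subspace of dimension at most $\mu$ lies in a member of $\mathcal U$ of dimension at most $\mu$;*

(ii) *the union of a chain in $\mathcal U$ belongs to $\mathcal U$ if its dimension is less than $\lambda$;*

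(iii) *$W\sqsubseteq W+U$ for all $U\in\mathcal U$.*

*Then $W\sqsubseteq V$.*

PROOF. Fix an uncountable $\mu<\lambda$. Let $\mathcal G^0$ consist of all subspaces $Y\supset W$ with $\dim Y/W\le\mu$. Let $\mathcal G^{\rho+1}$ consist of those $Y\in\mathcal G^\rho$ such that every set $Z\subset V$ with $|Z|\le\mu$ lies in some $Y'\in\mathcal G^\rho$ with $Y\sqsubseteq Y'$. Take intersections at limit ordinals. The sequence stabilizes at a family $\mathcal G_\mu$.

For $Y\in\mathcal G^0\setminus\mathcal G_\mu$ let $Z(Y)$ be a set witnessing the removal of $Y$. Any $Y'\in\mathcal G^0$ with $Y\sqsubseteq Y'$ and $Z(Y)\subset Y'$ is removed at a strictly earlier stage than $Y$.

We claim that $W\in\mathcal G_\mu$. If not, build a continuous chain $(U_\xi)_{\xi<\mu^+}$ of members of $\mathcal U$ of dimension at most $\mu$ with $Z(W)\subset U_0$, and with $Z(W+U_\xi)\subset U_{\xi+1}$ whenever this set is defined. Its union $U$ belongs to $\mathcal U$. Fix a filtration of $W+U$ over $W$.

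Each $W+U_\xi$ lies in some $W[A]$ with $A$ closed and $|A|\le\mu$, and each such $W[A]$ lies in some $W+U_\xi$. Alternating $\omega$ times, we find arbitrarily large $\xi$ for which $W+U_\xi=W[A]$ with $A$ closed. For such $\xi_0<\xi_1<\cdots$, 1.3(ii) gives
$$W\sqsubseteq W+U_{\xi_0}\sqsubseteq W+U_{\xi_1}\sqsubseteq\cdots.$$
The removal stages of these spaces strictly decrease, which is impossible. The claim follows.

Now let $(\mu_i)_{i<\operatorname{cf}\lambda}$ be a continuous increasing sequence of cardinals below $\lambda$, with supremum $\lambda$ and $\mu_0>\operatorname{cf}\lambda$. Let $(b_\xi)_{\xi<\lambda}$ be a basis of $V$. Simultaneously for all $i$, we construct chains $W=Y_i^0\sqsubseteq Y_i^1\sqsubseteq\cdots$ in $\mathcal G_{\mu_i}$, with filtrations over $W$ each of which continues the previous one.

Given stage $n$, choose vectors $y_i^n(\xi)$, $\xi<\mu_i$, spanning $Y_i^n$ modulo $W$. In the filtration of $Y_{i+1}^n$ choose a closed set $A_i^n$ of size at most $\mu_i$ with $Y_i^n\cap Y_{i+1}^n\subset W[A_i^n]$. By the definition of $\mathcal G_{\mu_i}$ we can take $Y_i^{n+1}$ to contain
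$$W[A_i^n],\qquad b_\xi\ \ (\xi<\mu_i),\qquad y_j^n(\xi)\ \ \big(j<\operatorname{cf}\lambda,\ \xi<\min(\mu_i,\mu_j)\big).$$

Put $Y_i:=\bigcup_nY_i^n$. The last two requirements make $(Y_i)$ an increasing continuous chain with union $V$. The first then gives $Y_i=W[\bigcup_nA_i^n]$ in the filtration of $Y_{i+1}$, so $Y_i\sqsubseteq Y_{i+1}$ by 1.3(ii). Since $W\sqsubseteq Y_0$, we obtain $W\sqsubseteq V$. ∎

The converse of 1.5 is proved by induction in the following relative form.

**3.2. PROPOSITION.** *Assume $(\diamondsuit)$. Let $C\subset V$ have small faces and polyhedral sections. Let $W$ be a subspace with $0\sqsubseteq W$ and $W\not\sqsubseteq V$. Then every seminorm $q$ on $W$ is escaped by some gauge on $C$.*

PROOF. We use induction on $\kappa=\dim V$. The assumptions on $C$ pass to $C_U$ for every subspace $U$. If $\kappa$ is countable, then $W$ is not tame in $V$ and 2.2 applies. So let $\kappa$ be uncountable.

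*Step 1: admissible subspaces.* If $\kappa>\aleph_1$, put $\nu:=\aleph_1$ and call $U$ *admissible* if it is facial and $\dim U<\kappa$. If $\kappa=\aleph_1$, put $\nu:=\aleph_0$ and fix a filtration of $W$ over $0$. In this case call $U$ admissible if it has countable dimension and $W\cap U$ is spanned by the basis vectors of a closed set. In both cases the following statements hold.

(I) The union of a chain of admissible subspaces is admissible if its dimension is less than $\kappa$. Every subspace of dimension $\mu<\kappa$ lies in an admissible one of dimension at most $\mu+\nu$.

(II) If $U$ is admissible, then $0\sqsubseteq W\cap U$.

(III) If $U$ is admissible, every gauge on $C_U$ vanishing on $C_{W\cap U}$ extends to a gauge on $C$ vanishing on $C_W$.

For $\kappa>\aleph_1$ this is 2.3. Let $\kappa=\aleph_1$. To obtain (I), add to a given subspace $X$ the span of a countable closed set containing $W\cap X$, and repeat $\omega$ times. Statement (II) follows from 1.3(ii). For (III), apply 2.1 along a continuous chain of admissible subspaces leading from $U$ to $V$; the tameness needed there is provided by 1.3(iii).

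If $W\cap U\not\sqsubseteq U$ for some admissible $U$, then by (II) and induction some gauge on $C_U$ escapes $q|_{W\cap U}$. Its extension by (III) escapes $q$. Hence we may assume:

(IV) $W\cap U\sqsubseteq U$ for every admissible $U$.

*Step 2: $W$ is tame in $V$.* Suppose $F$ witnesses the contrary. As in 2.2, for every finite dimensional $Z$ there is $a(Z)\in C_{W+F}\setminus(C_W+C_Z)$. Build admissible spaces $F\subset U_0\subset U_1\subset\cdots$ of dimension at most $\nu$ such that $U_{n+1}$ contains $a(Z)$ for every $Z$ spanned by a finite subset of a fixed basis of $U_n$.

The union $U$ is admissible. By (IV) and 1.3(iii),
$$C_{(W+F)\cap U}=C_{(W\cap U)+F}=C_{W\cap U}+P$$
with $P$ polyhedral. But $P$ lies in one of the spaces $Z$ used above, and $a(Z)$ gives a contradiction.

*Step 3: the singular case.* Let $\mathcal U$ be the family of admissible $U$ with $C_{W+U}=C_W+C_U$. It also satisfies (I). Indeed, the equality passes to unions of chains. To enlarge an admissible space to a member of $\mathcal U$, adjoin the polyhedral cones given by Step 2 for the spans of the finite subsets of a basis, enlarge to an admissible space, and repeat $\omega$ times.

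Let $U\in\mathcal U$ and $W\cap U\subset X\subset U$. Then $(W+X)\cap U=X$, and hence $C_{W+X}=C_W+C_X$. Applying this to each term of a filtration, we get:

(V) If $U\in\mathcal U$ and $W\cap U\subset X\sqsubseteq U$, then $W+X\sqsubseteq W+U$.

By (IV) and (V), $W\sqsubseteq W+U$ for all $U\in\mathcal U$. Since $W\not\sqsubseteq V$, Lemma 3.1 shows that $\kappa$ is regular.

*Step 4: the regular case.* Take a basis $(e_\xi)_{\xi<\kappa}$ and put $V_\alpha:=\operatorname{span}\{e_\xi:\xi<\alpha\}$. By (I) for $\mathcal U$, the set $K:=\{\alpha<\kappa:V_\alpha\in\mathcal U\}$ is closed and unbounded. Let $E$ be the set of $\alpha\in K$ for which there is $\beta(\alpha)\in K$, $\beta(\alpha)>\alpha$, with
$$X_\alpha:=(W+V_\alpha)\cap V_{\beta(\alpha)}\not\sqsubseteq V_{\beta(\alpha)}.$$
If a closed unbounded subset of $K$ missed $E$, then (V) would give $W+V_\alpha\sqsubseteq W+V_\beta$ for its consecutive elements $\alpha<\beta$. This would imply $W\sqsubseteq V$. So $E$ is stationary.

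Let $K'$ be the closed unbounded set of all $\gamma\in K$ such that $\beta(\alpha)\le\gamma$ for every $\alpha\in E\cap\gamma$. Take functions $h_\alpha$ as in $(\diamondsuit)$ for $E':=E\cap K'$. For $\alpha\in E'$ define a seminorm on $W+V_\alpha$ by
$$q_\alpha(x):=\inf\Big\{q(w)+\sum_{\xi<\alpha}h_\alpha(\xi)|u_\xi|:\ x=w+u,\ w\in W,\ u\in V_\alpha\Big\}.$$

We have $0\sqsubseteq X_\alpha$. For $\kappa=\aleph_1$ this holds because $X_\alpha$ has countable dimension. For $\kappa>\aleph_1$ it follows from $0\sqsubseteq W\sqsubseteq W+V_\alpha$ and 2.3(ii). By induction, some gauge on $C_{V_{\beta(\alpha)}}$ escapes $q_\alpha|_{X_\alpha}$. Extend it by (III) to a gauge $s_\alpha$ on $C$. This gauge vanishes on $C_W$ and on $C_{V_\alpha}$. For $\alpha\in K'\setminus E'$ put $s_\alpha:=0$.

We define gauges $p_\alpha$ on $C_{V_\alpha}$, $\alpha\in K'$, which extend one another and vanish on $C_{W\cap V_\alpha}$. Start with $0$ and take unions at limits. If $\alpha'$ is the successor of $\alpha$ in $K'$, extend $p_\alpha$ by (III), add $s_\alpha$, and restrict the sum to $C_{V_{\alpha'}}$. The union $p$ of these gauges vanishes on $C_W$, and $p\ge s_\alpha$ on $C_{V_{\beta(\alpha)}}$ for every $\alpha\in E'$.

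Suppose a seminorm $r$ dominates $p$ and $r\le q$ on $W$. Put $h(\xi):=\lceil r(e_\xi)\rceil$ and take $\alpha\in E'$ with $h|\alpha=h_\alpha$. Then $r\le q_\alpha$ on $X_\alpha$, while $r\ge s_\alpha$ on $C_{V_{\beta(\alpha)}}$. This contradicts the choice of $s_\alpha$. Thus $p$ escapes $q$. ∎

**3.3. THEOREM.** *Assume the axiom of constructibility, or just $(\diamondsuit)$. Let $S$ be a convex set each of whose points lies in a face of dimension at most $\aleph_1$, and let $x\in S$. Then all convex functions on $S$ are $\tau$-upper semicontinuous at $x$ if and only if $\mathbf R_+(S-x)$ is transfinitely polyhedral.*

PROOF. Sufficiency follows from 1.5 and 1.1. Conversely, the cone has the domination property by 1.1, small faces by 2.3(iv), and polyhedral sections by 2.4. Now 3.2 with $W=0$ gives $0\sqsubseteq V$. ∎

Since $(\diamondsuit)$ implies the continuum hypothesis, 3.3 covers every convex set of cardinality at most the continuum. It also covers every affine section of a simplex of any dimension.

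## 4. Independence

Let $\Gamma$ be a graph on a set $I$, let $V$ have the basis $(e_i)_{i\in I}$, and let $\sigma(x)$ be the sum of the coordinates of $x$. Put
$$C_\Gamma:=\operatorname{cone}\{e_i+e_j: ij\text{ is an edge}\},\qquad S_\Gamma:=\{x\in C_\Gamma:\sigma(x)\le2\}.$$
All coordinates are nonnegative on $S_\Gamma$, so each of its points lies in a finite dimensional face.

Call $\Gamma$ *dominable* if for every function $c$ from its edges to $\omega$ there is $h:I\to\omega$ with $c(ij)\le h(i)+h(j)$ for all edges $ij$.

**4.1. LEMMA.** (i) *If $\Gamma$ is dominable, then $C_\Gamma$ has the domination property.*

(ii) *Otherwise some finite-valued supremum of linear functions on $S_\Gamma$ is $\tau$-discontinuous at $0$.*

(iii) *If $C_\Gamma$ is transfinitely polyhedral, then each edge can be assigned to one of its endpoints so that every vertex receives finitely many edges.*

PROOF. (i) Given a gauge $p$, take $h$ for $c(ij):=\lceil p(e_i+e_j)\rceil$. If $x=\sum t_{ij}(e_i+e_j)$ with $t_{ij}\ge0$, then
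$$p(x)\le\sum t_{ij}\big(h(i)+h(j)\big)=\sum h(i)|x_i|.$$

(ii) Let $c$ admit no $h$. Let $p$ be the supremum of $0$ and the functions $c(ij)\big(x_i+x_j-\sigma(x)/2\big)$. On $C_\Gamma$ each coordinate is at most $\sigma(x)/2$, so such a function can be positive only if $i,j\in\operatorname{supp}x$. Thus $p$ is finite on $C_\Gamma$, and $p(e_i+e_j)\ge c(ij)$.

If $p|_{S_\Gamma}$ were continuous at $0$, we would have $p\le1$ on $C_\Gamma\cap\{r\le1\}$ for some seminorm $r\ge|\sigma|$. Then $p\le r$ on $C_\Gamma$, and $h(i):=\lceil r(e_i)\rceil$ would contradict the choice of $c$.

(iii) Take sets $H_i$ as in 1.4. The elements of $C_\Gamma$ supported in an edge $\{i,j\}$ are the nonnegative multiples of $e_i+e_j$. As there is no cancellation, $H_i\cup H_j$ contains a positive multiple of $e_i+e_j$. Assign the edge accordingly. ∎

For disjoint infinite sets $M,N$, the complete bipartite graph gives the set
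$$S(M,N)=\Big\{x\ge0:\ \sum_{i\in M}x_i=\sum_{j\in N}x_j\le1\Big\}.$$
It is a hyperplane section of the simplex with vertices $0$ and $2e_i$ $(i\in M\cup N)$. All its cones $\mathbf R_+(S(M,N)-x)$ have polyhedral sections.

Recall that $\mathfrak b$ is the least size of a family in $\omega^\omega$ which no single function eventually dominates. The continuum hypothesis gives $\mathfrak b=\aleph_1$. Martin's axiom with $2^{\aleph_0}>\aleph_1$, which is consistent relative to ZFC, gives $\mathfrak b>\aleph_1$ (see [10]). The combinatorial arguments in the next proof are familiar from the study of products of sequential fans; compare Gruenhage [11].

**4.2. THEOREM.** (i) *If $|M|=|N|=\aleph_1$, then some finite-valued supremum of linear functions on $S(M,N)$ is $\tau$-discontinuous.*

(ii) *If $|M|=\aleph_0$ and $|N|=\aleph_1$, then $\mathbf R_+S(M,N)$ is not transfinitely polyhedral, and the following are equivalent:*

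(a) *every convex function on $S(M,N)$ is $\tau$-upper semicontinuous;*

(b) *every finite-valued supremum of affine functions on $S(M,N)$ is $\tau$-continuous;*

(c) $\mathfrak b>\aleph_1$.

PROOF. (i) Index both sides by $\omega_1$ and choose $c(\alpha,\beta)$ injective in $\alpha<\beta$ for each $\beta$. Any $h$ is constant on a countably infinite subset of $M$. For $\beta$ above all its indices, $c(\cdot,\beta)$ is unbounded on this subset. So the graph is not dominable, and 4.1(ii) applies.

(ii) Under an assignment as in 4.1(iii), the side $M$ would receive only countably many edges. Some vertex of $N$ would then receive all of its infinitely many edges. This proves the first assertion.

Identify $M$ with $\omega$. If $c(n,\beta)\le h(n)+h(\beta)$ for all $n,\beta$, then $n\mapsto h(n)+n$ eventually dominates every $c(\cdot,\beta)$. Conversely, if $h|_M$ eventually dominates every $c(\cdot,\beta)$, then $h(\beta)$ can be chosen to cover the finitely many exceptions. So the graph is dominable exactly when $\mathfrak b>\aleph_1$.

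Now (a)⇒(b) holds because affine functions are $\tau$-continuous, and (b)⇒(c) follows from 4.1(ii). Assume (c). Upper semicontinuity at $0$ follows from 4.1(i) and 1.1.

If $x\in S(M,N)$ is nonzero, its support $A$ meets both $M$ and $N$. For $i\notin A$ choose $a(i)\in A$ on the same side as $i$. Then $\mathbf R_+(S(M,N)-x)$ is the direct sum of a polyhedral cone supported in $A$ and the rays $\mathbf R_+(e_i-e_{a(i)})$, $i\notin A$. So 1.5 applies at $x$. ∎

Part (i) shows that the criterion by polyhedral sections in 2.5 fails already in dimension $\aleph_1$. Our last example shows that GCH cannot replace $(\diamondsuit)$ in 3.3.

**4.3. PROPOSITION.** *If ZFC is consistent, then so is ZFC + GCH together with the existence of a dominable graph $\Gamma$ for which $C_\Gamma$ is not transfinitely polyhedral.*

PROOF. By Eklof and Shelah [12], the following uniformization statement is consistent with GCH. There are a stationary set $E\subset\omega_{\omega+1}$ of ordinals of cofinality $\omega$ and strictly increasing cofinal sequences $\eta_\delta:\omega\to\delta$ $(\delta\in E)$ with this property: for any functions $c_\delta:\omega\to\omega$ there is $h:\omega_{\omega+1}\to\omega$ such that, for each $\delta\in E$, we have $h(\eta_\delta(n))=c_\delta(n)$ for all but finitely many $n$.

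Let $\Gamma$ have as vertices the ordinals below $\omega_{\omega+1}$ and new points $v_\delta$ $(\delta\in E)$, with $v_\delta$ joined to all the $\eta_\delta(n)$. Given $c$, uniformize the functions $n\mapsto c(v_\delta\,\eta_\delta(n))$ and let $h(v_\delta)$ cover the finitely many exceptions. Thus $\Gamma$ is dominable.

Under an assignment as in 4.1(iii), for each $\delta\in E$ some edge at $v_\delta$ would go to an ordinal below $\delta$. By Fodor's lemma a single ordinal would receive infinitely many edges. So $C_\Gamma$ is not transfinitely polyhedral. ∎

**4.4. COROLLARY.** *Assume that ZFC is consistent. The assertion that the equivalence in 3.3 holds for all convex sets with small faces is independent of ZFC + GCH. The assertion that it holds for all convex sets of dimension at most $\aleph_1$ is independent of ZFC.*

PROOF. By 3.3 both assertions hold in the constructible universe, which satisfies GCH. The first fails in the model of 4.3, by 4.1(i) and 1.1. The second fails whenever $\mathfrak b>\aleph_1$, by 4.2(ii). ∎
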